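# A Short Convergence Proof for the Lawson Algorithm in $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Background.** This note gives a short proof of the theorem of Rice and Usow [6] on the convergence of the Lawson algorithm for $L_p$ approximation. As in their paper, $2<p<\infty$, the approximation is made on a finite set from a Tchebycheff set of functions, and the first least-squares error is not zero. The proof also shows that the weights converge and that the convergence is geometric. It occupies Section 2. Section 3 deals with restarting the algorithm, and Section 4 contains some remarks.

Let $f,\phi_1,\dots,\phi_n$ be real functions on a finite set $X$ of more than $n$ points. We assume that $\{\phi_j\}$ is a Tchebycheff set, that is, $(\phi_j(x_i))$ is nonsingular for any $n$ distinct points $x_i\in X$. Put $L(A,x)=\sum_{j=1}^n a_j\phi_j(x)$, and call any function $g=f-L(A,\cdot)$ an *error function*. Sums with no stated range are taken over $X$.

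The algorithm starts from a weight $w_1\ge 0$ with $\sum w_1=1$ and repeats two steps.

a. *Find $A_k$ so that $e_k=f-L(A_k,\cdot)$ minimizes $\sum w_kg^2$ among the error functions $g$.*

b. *Put $w_{k+1}=(w_k|e_k|)^{(p-2)/(p-1)}\big/\sum (w_k|e_k|)^{(p-2)/(p-1)}$.*

Lawson's method [4] for $L_\infty$ approximation is the limiting case $p=\infty$. Following [6], we set

$$\sigma_k=\Big[\sum w_ke_k^2\Big]^{1/2}\Big/\Big[\sum w_k^{p/(p-2)}\Big]^{(p-2)/2p},$$

which is unchanged when $w_k$ is multiplied by a positive constant. We assume throughout that $\sigma_1>0$, since otherwise step b is undefined. The result to be proved is Theorem 5 of [6].

THEOREM 1 (RICE AND USOW). *Let $w_1>0$ and $\sigma_1>0$, and let $W_0$ be the support of a limit point of $\{w_k\}$. Then $L(A_k,x)$ converges to the best $L_p$ approximation to $f$ on $W_0$.*

The original proof rests on five lemmas, which show that $\sigma_k$ increases and that every limit point of the weights is a fixed point of the algorithm. The set of limit points is then shown to be compact and connected, and is divided into finitely many classes, of which only one can be nonempty. The proof below needs no study of limit points or fixed points. We replace $t^p$ by a tangent line, and two elementary estimates show that the steps of the algorithm are dominated by a geometric series.

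Kahng [2] gave methods for accelerating the $L_p$ algorithm. For $p=\infty$, Cline [1] proved linear convergence, and Zhang and Han [10] have studied monotonicity. The closest recent work is that of Storn [7], who applies reweighted least squares to the dual problem. Without regularization his scheme reduces to steps a and b, but his linear convergence theorem requires a regularization that keeps the weights away from $0$ and $\infty$. Unregularized reweighting for exponents below 2, the range of the dual exponent here, is analyzed in [8] and [9].

Several ideas below are borrowed. Lemma 1 is a form of the usual majorization inequality for reweighted least squares, applied to the dual problem (compare [7, Lemma 9]). Obtaining a linear rate from a guaranteed gain per step and a bound on the gain still to come is the method of Luo and Tseng [5]. The use of the finite number of subsets of $X$ goes back to [6]. The main new point is the direct proof of the second bound, Lemma 2, which allows weights to vanish or to tend to zero. No result of these papers is assumed.

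**2. Convergence of the Algorithm.** We use the Tchebycheff assumption in the following form. *If no error function vanishes identically on $T\subset X$, then $T$ has more than $n$ points, and the normal equations for any weight with support $T$ are nonsingular.* This holds because $f$ can be interpolated on any set of at most $n$ points.

It is convenient to drop the normalization in step b and to work with the $(p-2)$th root of the weight. Put $u_1=c\,w_1^{1/(p-2)}$, where $c>0$ is chosen so that $\sum u_1^p=\sum u_1^{p-2}e_1^2$. The common value of these sums is then $\sigma_1^p$. Define

$$u_{k+1}^{p-1}=u_k^{p-2}|e_k|, \tag{1}$$

where $e_k$ is an error function minimizing $\sum u_k^{p-2}g^2$. We shall see in a moment that $e_k$ is unique and that $u_k\not\equiv0$. Thus (1) is the algorithm of Section 1, with $w_k=u_k^{p-2}/\sum u_k^{p-2}$.

For $u,t\ge0$ let

$$\ell(u,t)=u^p+pu^{p-1}(t-u)=pu^{p-1}t-(p-1)u^p$$

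be the tangent to $t^p$ at $t=u$. By convexity, $\ell(u,t)\le t^p$. Set

$$G_k=\sum\ell(u_k,|e_k|),\qquad D_k=\frac p2\sum u_k^{p-2}(|e_k|-u_k)^2 .$$

Expanding the square gives

$$G_k+D_k=\frac p2\sum u_k^{p-2}e_k^2-\frac{p-2}2\sum u_k^p . \tag{2}$$

In particular $G_1+D_1=\sigma_1^p$.

LEMMA 1. *For every error function $g$,*

$$G_k+D_k\le\sum\ell(u_{k+1},|g|).$$

*Proof.* Since $g-e_k$ is a linear combination of the $\phi_j$, the normal equations and (1) give

$$\sum u_k^{p-2}e_k^2=\sum u_k^{p-2}e_kg\le\sum u_{k+1}^{p-1}|g| .$$

By (1) again, $u_{k+1}^p$ is the geometric mean of $u_k^{p-2}e_k^2$ and $u_k^p$ with exponents $p/(2p-2)$ and $(p-2)/(2p-2)$. It is at most the corresponding arithmetic mean, so

$$(p-1)u_{k+1}^p\le\frac p2\,u_k^{p-2}e_k^2+\frac{p-2}2\,u_k^p . \tag{3}$$

Hence $p\sum u_{k+1}^{p-1}|g|-(p-1)\sum u_{k+1}^p$ is at least the right side of (2). ∎

Taking $g=e_{k+1}$ and $g=f$ in the lemma, we obtain

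$$G_k+D_k\le G_{k+1},\qquad G_k\le\sum|f|^p. \tag{4}$$

Therefore $G_k$ increases to a finite limit $G\ge\sigma_1^p>0$, and $D_k\to0$. The left side in Lemma 1 is always at least $\sigma_1^p$, so no error function vanishes identically on the support of any $u_k$. The algorithm is thus well defined.

Lemma 1 also gives, for $T\subset X$, $k\ge2$ and any error function $g$,

$$G_{k-1}\le\sum_T|g|^p+p\sum_{X-T}u_k^{p-1}|g| .$$

Consequently, *if $u_k\to0$ on $X-T$ along some sequence of indices $k\to\infty$, then*

$$G\le\sum_T|g|^p\quad\text{for every error function } g. \tag{5}$$

LEMMA 2. *Let $K=2^{p-2}(p-1)$. Then $G-G_k\le KD_k$ for all large $k$.*

*Proof.* Let $T_k=\{x:|e_k(x)|\le2u_k(x)\}$. Outside $T_k$ we have $|e_k|-u_k>u_k$, and hence $u_k^p\le D_k$. Since $D_k\to0$, (5) holds for every set $T$ that occurs infinitely often among the $T_k$. As $X$ has only finitely many subsets, $T_k$ is such a set for all large $k$. For these $k$,

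$$G\le\sum_{T_k}|e_k|^p .$$

On $T_k$, Taylor's formula gives

$$|e_k|^p\le\ell(u_k,|e_k|)+\tfrac12p(p-1)(2u_k)^{p-2}(|e_k|-u_k)^2 .$$

Outside $T_k$ both terms on the right are nonnegative. Summing, we find $\sum_{T_k}|e_k|^p\le G_k+KD_k$. ∎

We can now prove Theorem 1 in a stronger form.

THEOREM 2. *Let $X$ be finite, $\{\phi_j\}$ a Tchebycheff set, $2<p<\infty$, $w_1\ge0$ and $\sigma_1>0$. Then the limits $w_0=\lim w_k$ and $A_0=\lim A_k$ exist, and $L(A_0,x)$ is the unique best $L_p$ approximation to $f$ on $W_0=\{x:w_0(x)>0\}$. With $e_0=f-L(A_0,\cdot)$,*

$$\sigma^*=\lim\sigma_k=\Big[\sum_{W_0}|e_0|^p\Big]^{1/p}\ge\sigma_1 .$$

*Moreover, $w_k-w_0$ and $A_k-A_0$ are $O(\theta^k)$, where $\theta<1$ depends only on $p$ and the implied constant depends on the data and on $w_1$.*

*Proof.* By Lemma 2 and (4), $G-G_k\le K(G_{k+1}-G_k)$ for large $k$. That is,

$$G-G_{k+1}\le\rho\,(G-G_k),\qquad\rho=1-1/K<1 .$$

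Hence $D_k\le G-G_k=O(\rho^k)$. At a point where $u_k>0$, put $r=|e_k|/u_k$. Since $0<p/(2p-2)<1$, we get from (1)

$$|u_{k+1}^{p/2}-u_k^{p/2}|=u_k^{p/2}\,|r^{p/(2p-2)}-1|\le u_k^{p/2}\,|r-1|\le D_k^{1/2}=O(\rho^{k/2}). \tag{6}$$

Where $u_k=0$ the left side is zero. So $u_k$ converges to a function $u_0$. Let $W_0$ be its support.

Now (5) holds with $T=W_0$. Since $G>0$, no error function vanishes identically on $W_0$, and the normal equations for the weight $u_0^{p-2}$ are nonsingular. Therefore $A_k$ converges to their solution $A_0$, and $w_k$ converges to $w_0=u_0^{p-2}/\sum u_0^{p-2}$. From $D_k\to0$ we get $|e_0|=u_0$ on $W_0$. Thus, for every error function $g$,

$$\sum_{W_0}|e_0|^p=\sum\ell(u_0,|e_0|)=G\le\sum_{W_0}|g|^p .$$

So $L(A_0,x)$ is a best $L_p$ approximation on $W_0$. It is unique because $|t|^p$ is strictly convex and $W_0$ has more than $n$ points. Also $\sum u_0^{p-2}e_0^2=\sum u_0^p=G$, whence $\sigma_k\to G^{1/p}\ge\sigma_1$.

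For the rate, (6) gives $u_k^{p/2}-u_0^{p/2}=O(\rho^{k/2})$. Hence $u_k^{p-2}-u_0^{p-2}=O(\theta^k)$ with $\theta=\rho^{\min\{1/2,\,(p-2)/p\}}$. The same estimate holds for $w_k$ and $A_k$, which are rational functions of the values of $u_k^{p-2}$ with denominators that do not vanish at the limit. ∎

**3. Lost Points and Restarting.** The set $W_0$ cannot in general be replaced by $X$. Approximate the values $-1,0,2$ by a constant, with initial weights $\frac12,\frac14,\frac14$. The first approximation is $0$, so the middle point loses its weight permanently. The limit is then $\frac12$, which is not best on all three points. Such an exact zero of the error is the only possible cause of failure.

THEOREM 3. *Under the hypotheses of Theorem 2, $L(A_0,x)$ is the best $L_p$ approximation to $f$ on $S=\{x:w_k(x)>0\text{ for all }k\}$. In particular, it is best on $X$ if $w_1>0$ and no $e_k$ has a zero in $X$.*

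*Proof.* A weight that vanishes once stays zero, so $W_0\subset S$. Suppose that $x\in S-W_0$ and $e_0(x)\ne0$. Then $0<u_k(x)<|e_k(x)|$ for large $k$, so by (1) the sequence $u_k(x)$ eventually increases. This contradicts $u_k(x)\to0$. Hence $e_0=0$ on $S-W_0$, and for every error function $g$,

$$\sum_S|e_0|^p=G\le\sum_{W_0}|g|^p\le\sum_S|g|^p .\qquad∎$$

A similar repulsion argument was used by Kuhn [3] for Weiszfeld's algorithm. For completeness we also derive the restarting theorem [6, Theorem 6], by essentially the original perturbation argument.

THEOREM 4 (RICE AND USOW). *Assume the hypotheses of Theorem 2. Suppose that $e_0(z)\ne0$ for some $z\in X-W_0$, and let $\delta_z$ equal $1$ at $z$ and $0$ elsewhere. For all sufficiently small $\lambda>0$, the run started from $(1-\lambda)w_0+\lambda\delta_z$ has initial value $\bar\sigma_1>\sigma^*$. Finitely many such restarts yield the best $L_p$ approximation to $f$ on $X$.*

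*Proof.* The new weight is a multiple of $u_0^{p-2}+t\delta_z$, where $t>0$ tends to zero with $\lambda$. Its least-squares error $g_t$ tends to $e_0$, because the normal equations are nonsingular at $t=0$. Also $\sum u_0^{p-2}g_t^2\ge\sum u_0^{p-2}e_0^2=G$. Since $p/(p-2)>1$, we have for small $t$

$$\bar\sigma_1^2\ge\frac{G+t\,g_t(z)^2}{\big(G+t^{p/(p-2)}\big)^{(p-2)/p}}=G^{2/p}\Big(1+\frac{e_0(z)^2}{G}\,t+o(t)\Big)>(\sigma^*)^2 .$$

By Theorem 2, each restart therefore increases $\sigma^*$ strictly. But $\sigma^*$ is the least $L_p$ error on a subset of $X$, and so has only finitely many possible values. We thus reach a run for which there is no such $z$. Then $e_0=0$ outside $W_0$, and $L(A_0,x)$ is best on $X$. ∎

**4. Remarks.**

A. The monotonicity of $\sigma_k$ [6, Lemma 2] was not needed, but it follows from Lemma 1. Apply the inequality $\frac p2s-\frac{p-2}2\le s^{p/2}$ with $s=\sum u_k^{p-2}e_k^2/\sum u_k^p$. By (2), this gives $G_k+D_k\le\sigma_k^p$, and so $\sigma_1^p\le G_2\le\sigma_2^p$. If $w_2\ne w_1$, then $|e_1|\ne u_1$ at some point where $u_1>0$. There (3) is strict, and hence $\sigma_1<\sigma_2$. Any step may be taken as the first, so $\sigma_k<\sigma_{k+1}$ unless $w_{k+1}=w_k$.

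B. The number 2 in the definition of $T_k$ may be replaced by any $\gamma>1$. Then $(\gamma-1)^2u_k^p\le D_k$ outside $T_k$, and Lemma 2 holds with $K=\gamma^{p-2}(p-1)$. Thus $G-G_k=O(\rho^k)$ for every $\rho>(p-2)/(p-1)$.

C. Lemma 2 uses the finiteness of both $X$ and $p$. The proof does not cover approximation on an interval or the case $p=\infty$.
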